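# Sharp Thresholds for Foraging with Limited-Range Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $m$ agents of speed $v$, with sensors of radius $r$, must find and visit targets generated at Poisson rate $\lambda$ in a convex planar region. The spatial density is bounded above and away from zero, and spatially biased service is allowed. Enright and Frazzoli studied the optimal expected waiting time in the separate limits $r\to0$ and $\lambda\to\infty$. We treat every joint limit in which $m\min\{r,mv/\lambda\}^2\to0$ and show that the deciding quantity is $\kappa=\lambda r/(mv)$. The square-root search bound is asymptotically attainable if and only if $\kappa\to0$, and the relative excess over it is $\Theta(\kappa)+o(1)$. The performance of fully informed agents is asymptotically attainable if and only if $\kappa\to\infty$, and for $\kappa\ge1$ the relative excess over it is $O(\kappa^{-1/2})+o(1)$. For uniform density and a fixed number of agents, we also prove that the intermediate regime has a limit, which does not depend on the shape of the region.

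## I. Introduction

A surveillance vehicle with a short-range sensor spends its flight time in two ways: it looks for events, and it travels to those it has found. The designer of such a system needs to know when either activity can be neglected. If visits are negligible, the mission is a coverage problem. If search is negligible, it is a routing problem, and a better sensor is of no use.

We study this question for the Dynamic Traveling Repairman Problem (DTRP) of Psaraftis [1] and Bertsimas and van Ryzin [2], [3], in the limited-sensing form of Enright and Frazzoli [4]. For $r\to0$ with the arrival rate fixed, [4] shows that a location should be searched at a frequency proportional to the square root of the target density; see also [5]. For $\lambda\to\infty$ with the radius fixed, it gives a policy matching the full-information formula of [3], [6]. These results do not say how small or how large a sensor must be, relative to the load, for either conclusion to apply.

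Full-information policies are developed further in [7]. Cachon, Cetin and Yu [8] find the order of the optimal system time in a joint limit of load and *service* radius, with all targets known on arrival. Ma and Karaman [9] determine how much sensing range a forward-moving vehicle needs in order to collect nearly optimal reward from a static random field. To our knowledge, the range of validity of the two conclusions of [4] has not been determined.

Our contributions, for the joint limits described in the abstract, are as follows. 1) We add to the search lower bound of [4] a term that accounts for visits. It is linear in $\kappa$, and a sweeping policy matches its order. 2) We convert any near-optimal full-information policy into a limited-sensing one at relative cost $O(\kappa^{-1/2})$ for $\kappa\geq1$. 3) We prove that limited sensing has a strictly positive relative cost whenever $\kappa$ is bounded, however large the bound. 4) Together these give necessary and sufficient conditions for both conclusions of [4]. They hold for measurable densities bounded above and below, and the team may grow. 5) For uniform density and fixed team size, we prove the existence of a shape-independent crossover function.

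Sec. II gives the model and the main theorem. Sec. III contains lower bounds and Sec. IV contains policies. Sec. V proves the strict cost of limited sensing, Sec. VI treats the crossover, and Sec. VII concludes.

## II. Problem Formulation and Previous Results

Write $\operatorname{ETSP}(S)$ for the length of a shortest tour of a finite planar set $S$. Any $n\ge1$ points in a square of side $\ell$ have a tour of length $O(\ell\sqrt n)$ [10]. We also use a standard patching argument, as in [11], [12]. A *closed walk* $W$ is a closed rectifiable curve. Its length is $|W|$, and its length in the interior of a square $R$ is $|W|_R$.

**Lemma 1.** *Let $W$ be a closed walk through $S$.*

*(i) If $R$ has side $\ell$, then $S\cap R$ together with a given corner of $R$ has a tour of length at most $|W|_R+6\ell$.*

*(ii) If closed squares $R_1,\dots,R_k$ of side $\ell$ have disjoint interiors and contain no point of $S$, then $\operatorname{ETSP}(S)\le|W|-\sum_i(|W|_{R_i}-6\ell)$.*

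*Proof:* Cut $W$ at $\partial R$. Keep the finitely many arcs that contain points of $S$ and lie inside $R$ for (i), or outside $R$ for (ii). Add $\partial R$, and add a second copy of the shorter of the two alternating sets of boundary segments between consecutive endpoints. This adds at most $6\ell$ and gives a connected graph with even degrees, hence a closed walk. For (ii), treat the squares one after another. If $W$ misses $\partial R$ the step is immediate, using in (i) a round trip to the corner. ∎

### A. The model

Let $\mathcal Q\subset\mathbb R^2$ be compact and convex, with area $A>0$. Let $\varphi$ be a measurable probability density on $\mathcal Q$ with $0<\varphi_-\le\varphi\le\varphi_+<\infty$. The system starts empty, and targets arrive as a Poisson process with intensity $\lambda\varphi(q)\,dq\,dt$. There are $m$ agents of speed at most $v$. A target is detected when it is within distance $r$ of an agent, and it is served when an agent reaches it.

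At time zero and at each detection, a *policy* chooses the paths to be followed until the next detection. The choice is a measurable function of a random seed and all detections so far. Thus memory and communication are unrestricted, and no constraint is placed on spatial bias. With $n(u)$ the number of outstanding targets, we define the system time through Little's formula:
$$T_\pi=\limsup_{t\to\infty}\frac1{\lambda t}\,\mathrm E\int_0^t n(u)\,du .$$
Let $T_{\rm opt}$ be its infimum over policies, and let $T_{\rm full}$ be the infimum when $r=\infty$. Put
$$V=mv,\qquad \kappa=\frac{\lambda r}{V},\qquad \theta=\frac{\lambda}{V^2},\qquad I=\int_{\mathcal Q}\sqrt\varphi,\qquad T_{\rm srch}=\frac{I^2}{4Vr}=\frac{I^2\theta}{4\kappa}.$$

For $r\to0$ with the other parameters fixed, $T_{\rm srch}$ is an asymptotic lower bound, attained for piecewise uniform $\varphi$ [4, Thms. 2, 7, 11]. For $\lambda\to\infty$ with the other parameters fixed and $\varphi$ piecewise uniform, [4, Thms. 9, 13] achieves $\frac12\beta^2(\int\varphi^{2/3})^3\theta$, where $\beta$ is the constant of [11]. That paper infers $T_{\rm opt}\sim T_{\rm full}$ by quoting from [6] that this is the asymptotic value of $T_{\rm full}$. We neither use nor assert that evaluation, since our comparisons with $T_{\rm full}$ are direct.

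### B. The main theorem

Fix $\mathcal Q$ and $\varphi$. Call a sequence of parameters $(\lambda,r,m,v)$ *admissible* if
$$m\min\{r,V/\lambda\}^2\to0 .$$
For fixed $m$ and $v$, this says only that $\max\{\lambda,1/r\}\to\infty$. The symbol $o(1)$ refers to the sequence. The letters $c,C$ denote positive constants that depend only on $\mathcal Q,\varphi$ and may change from line to line.

**Theorem 2.** *Along every admissible sequence the following hold.*

*(a) The optimal system time satisfies*
$$(1-o(1))(1+c\kappa)\le \frac{T_{\rm opt}}{T_{\rm srch}}\le(1+o(1))(1+4\kappa).$$
*In particular, $T_{\rm opt}\sim T_{\rm srch}$ if and only if $\kappa\to0$.*

*(b) For each $K<\infty$ there is $\gamma(K)>0$, depending only on $K,\mathcal Q,\varphi$, such that*
$$\frac{T_{\rm opt}}{T_{\rm full}}\ge1+\gamma(K)-o(1)\ \text{ if }\kappa\le K,\qquad \frac{T_{\rm opt}}{T_{\rm full}}\le1+\frac C{\sqrt\kappa}+o(1)\ \text{ if }\kappa\ge1 .$$
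*In particular, $T_{\rm opt}\sim T_{\rm full}$ if and only if $\kappa\to\infty$.*

*(c) If $\varphi$ is uniform, $m$ is fixed and $\kappa\to\kappa_*<\infty$, then $T_{\rm opt}/T_{\rm srch}\to w_m(\kappa_*)$. The function $w_m$ is continuous, nondecreasing, and the same for every $\mathcal Q$.*

In the proofs we freely split the sequence into cases and pass to subsequences on which $\kappa$ converges in $[0,\infty]$.

### C. Conventions

Let $d(q,s)$ be the first time $u\ge s$ at which $q$ is observed by some agent. Inserting a target at $(q,s)$ does not change the trajectories up to $d(q,s)$. Hence, if $F(q,s)\ge0$ depends on the trajectories only up to that time, the Mecke equation [13, Thm. 4.1] gives
$$\mathrm E\sum_{\text{targets }(q,s)}F(q,s)=\lambda\,\mathrm E\iint F(q,s)\varphi(q)\,dq\,ds. \tag{1}$$

**Lemma 3.** *Letting the sensors report arrival times does not change $T_{\rm opt}$.*

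*Proof:* Take a policy that reads arrival times. On detecting a target at $q$, give it a time drawn uniformly from the interval, just ended, during which $q$ was unobserved. A target that appears under a sensor is given the current time.

Fix the seed and a time $t$. A list $\xi=\{(q_i,s_i)\}$ of reports determines the trajectories and the set $E(\xi)=\{(q,s):d(q,s)\le t\}$. With true times, the list obtained by time $t$ has density
$$\mathbf 1\{\xi\subset E(\xi)\}\exp\Big(-\lambda\int_{E(\xi)}\varphi\Big)\prod_i\lambda\varphi(q_i).$$
With drawn times, the same list occurs exactly when the draws are the $s_i$ and the arrivals in $E(\xi)$ are points $(q_i,s_i')$, with $s_i'$ in the same unobserved interval $J_i$ as $s_i$. Integrating over $s_i'$ gives a factor $|J_i|$, which cancels the density $1/|J_i|$ of the draw. The number of services by time $t$ therefore has the same law, and $\mathrm E\,n(t)$ is unchanged. ∎

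We may thus use arrival times when constructing policies. Agents may also leave $\mathcal Q$, since projection onto $\mathcal Q$ increases neither speeds nor distances to targets. A policy may simulate fictitious targets, and may treat a target served early as still present.

By adding fictitious Poisson targets, which the simulated policy cannot distinguish from real ones, we see that $T_{\rm opt}$ and $T_{\rm full}$ are nondecreasing in $\lambda$. Clearly $T_{\rm opt}$ is nonincreasing in $r$ and $v$.

When $\kappa$ is bounded away from zero we use *natural units*: $V/\lambda$ for length and $\theta$ for time. Put $\Lambda=(\lambda/V)^2$. In these units:

- the environment has area $A\Lambda$, and the sensing radius is $\kappa$;
- the arrival intensity per unit area lies in $[\varphi_-,\varphi_+]$;
- the total arrival rate and the total speed of the team both equal $\Lambda$;
- admissibility reads $m=o(\Lambda)$, so each agent's speed $\Lambda/m$ tends to infinity.

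## III. Lower Bounds on the Optimal System Time

The order of $T_{\rm full}$ is due to Bertsimas and van Ryzin [2], [3]. We include a short proof that covers our policy class and growing teams.

**Proposition 4.** *If $m(V/\lambda)^2\to0$, then eventually $T_{\rm full}\ge c_0\theta$, where $c_0>0$ depends only on $\varphi_+$.*

*Proof:* Use natural units and let $\tau=1/(640\pi\varphi_+)$. Call a target isolated if no other arrives within distance $4$ and time $2\tau$ of it. This fails with probability at most $1/10$.

If $T_\pi<\tau/10$, then isolated targets that wait at most $\tau$ are served at long-run rate at least $4\Lambda/5$. Two such targets served in one window of length $\tau$ are more than $4$ apart. The rate is therefore at most $m/\tau+\Lambda/4$, a contradiction. ∎

For the search bound we need to count crossings of the sensor boundary.

**Lemma 5.** *Let a disk of radius $r$ follow a $v$-Lipschitz path $p$ during $[0,t]$. Almost every point $q$ meets its boundary finitely often, each time entering or exiting. The number of exits, integrated over $q$, is at most $2rvt$. If $\Gamma(u)$ is a measurably chosen boundary arc of angular width $2\alpha\le\pi$, the integrated number of entries through $\Gamma$ is at most $2rvt\sin\alpha$.*

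*Proof:* Let $e_\omega=(\cos\omega,\sin\omega)$. The Lipschitz map $(u,\omega)\mapsto p(u)+re_\omega$ has Jacobian $r|p'(u)\cdot e_\omega|$. By the area formula [14], almost every $q$ has finitely many preimages, and at each of them $p'(u)\cdot e_\omega$ exists and is nonzero. Its sign distinguishes entries from exits. The integral of its negative part over the circle is at most $2v$. The integral of its positive part over $\Gamma(u)$ is at most $2v\sin\alpha$. ∎

The next bound is not asymptotic. Its first step is the convexity argument of [4, Thm. 2] with the remainder retained.

**Theorem 6.** *There is $\kappa_0>0$, depending only on $\mathcal Q,\varphi$, such that for all parameters with $\kappa\le\kappa_0$,*
$$T_{\rm opt}\ge T_{\rm srch}\,(1+c\kappa-Cmr^2).$$

*Proof:* Define the ideal revisit period $\tau(q)=I/(2Vr\sqrt{\varphi(q)})$. It lies between $\tau_\pm=I/(2Vr\sqrt{\varphi_\mp})$, which are constant multiples of $T_{\rm srch}$. The quantity $\mu=\varphi\tau^2$ does not depend on $q$, and
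$$\mu Vr=T_{\rm srch},\qquad \int\varphi\tau=2T_{\rm srch}.$$
Fix a policy and a large horizon $t$.

*Step 1: the cost of irregular search.* For each $q\in\mathcal Q$, associate a *gap* with time zero and with each exit of $q$ from a sensor disk. The gap lasts until $q$ is next observed, or until $t$. Its length $Y$ is zero if another agent continues to observe $q$. If several exits coincide, all but one receive length zero.

By Lemma 5, the number of gaps integrated over $q$ is at most $M=2Vrt+A$. For a property of gaps, let $\nu$ be $1/M$ times the expected integrated number of gaps having it. Add mass at $Y=0$ to make $\nu$ a probability measure, and set
$$\Delta=\int(1-Y/\tau)^2\,d\nu .$$

By (1), the expected total time that targets spend undetected in $[0,t]$ is $\lambda\,\mathrm E\int\sum\varphi Y^2/2\,dq$. We have the identity
$$\tfrac12\varphi Y^2=\varphi\tau Y-\tfrac12\mu+\tfrac12\mu(1-Y/\tau)^2 .$$
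Since the observed area never exceeds $m\pi r^2$, we also have $\int\varphi\tau\sum Y\,dq\ge(2-Cmr^2)T_{\rm srch}t$. Let $\lambda tT^+$ be the expected total time in $[0,t]$ that targets spend between detection and service. Summing the identity gives
$$\frac1{\lambda t}\mathrm E\int_0^tn\ \ge\ T_{\rm srch}(1+\Delta-Cmr^2)+T^+-\frac{\mu A}{2t}. \tag{2}$$

Let $\varepsilon$ be a small constant and put $\kappa_0=\varepsilon$. If $mr^2>\varepsilon$, the theorem is trivial for large $C$. If $\Delta$ or $T^+/T_{\rm srch}$ exceeds $\varepsilon$, then (2) gives the required excess at this horizon. So assume all three are at most $\varepsilon$. It suffices to prove $\Delta\ge c\kappa$.

*Step 2: many targets are first seen to the side.* Call a time $u$ *brisk* for agent $i$ if, at some time within the preceding $\tau_-/5$, the agent was at distance $r$ from $p_i(u)$. Let $u^-$ be the last such time, and call $p_i(u)-p_i(u^-)$ the *heading*.

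A gap of $q$ is *lateral* if $|Y/\tau(q)-1|\le1/2$ and it is ended at a time $u<t$ by an agent for which $u$ is brisk and $q-p_i(u)$ makes an angle greater than $75^\circ$ with the heading. The other gaps fall into four classes.

- Those of the wrong length have mass at most $4\Delta$.
- Those of the right length ending at $t$ have mass at most $A/M$.
- Those of the right length ended within $75^\circ$ of a heading have mass at most $\sin75^\circ<0.966$, by Lemma 5.
- Those of the right length ended at a non-brisk time have mass at most $Cmr^2$.

To verify the last bound, divide time into windows of length $\tau_-/5$. An agent's positions at the non-brisk times of one window are within $r$ of each other. The points it then observes lie in one disk of radius $2r$, and each ends at most one gap of the right length in that window. The mass is thus at most $4\pi r^2m(5t/\tau_-+1)/M\le Cmr^2$.

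For small $\varepsilon$ and large $t$, lateral gaps have mass at least $0.03$. By (1), the expected number of targets arriving in them is at least $b\lambda t$, where $b=0.015\,I\sqrt{\varphi_-}$. Discard the following targets, whose expected numbers are bounded as indicated:

- those within $r$ of $\partial\mathcal Q$, at most $C\sqrt\varepsilon\,\lambda t$;
- those arriving after $t-2\tau_+$, at most $2\lambda\tau_+$;
- those, among the rest, not served within $\tau_-/5$ of detection, at most $5\lambda tT^+/\tau_-\le C\varepsilon\lambda t$;
- those with another arrival within distance $2r$ and time $2\tau_+$, at most $\lambda t\cdot16\pi\varphi_+\lambda r^2\tau_+\le C\kappa\lambda t$.

For small $\varepsilon$ and large $t$, at least $b\lambda t/2$ targets remain in expectation.

*Step 3: each remaining target forces overlap.* Consider one at $z$, arriving at time $s$ and detected laterally at time $u$ by agent $i$. The points $p_i(u^-)$ and $z$ are at distance $r$ from $p_i(u)$ and subtend an angle less than $105^\circ$ there.

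Take the point on the bisector of this angle at distance $1.1r$ from $p_i(u)$. Since $\cos52.5^\circ>0.6$, its distances to $p_i(u^-)$ and $z$ are less than $\sqrt{0.89}\,r<0.95r$. Every point $x$ within $r/20$ of it therefore lies in $\mathcal Q$, is in agent $i$'s disk at time $u^-$, is outside that disk at time $u$, and is observed again when $z$ is served. So $x$ has an exit in $[s-\tau_-/5,\,s+3\tau_+/2]$ whose gap has length at most $2\tau_-/5<\tau(x)/2$.

If two remaining targets use the same $x$, they are within $2r$ of each other. Their arrival times then differ by more than $2\tau_+$, so they use different exits. Hence
$$\Delta\ge\frac14\cdot\frac{b\lambda t}{2}\cdot\frac{\pi r^2}{400M}\ge c\kappa .$$
Substitute in (2) and let $t\to\infty$. ∎

*Proof of the lower bound in Theorem 2(a):* For $\kappa$ above a large constant $\kappa_1$, Proposition 4 gives $T_{\rm opt}/T_{\rm srch}\ge4c_0\kappa/I^2\ge1+c\kappa$. For $\kappa\le\kappa_1$ we have $mr^2\to0$. Lowering $\lambda$ if necessary, Theorem 6 gives a ratio of at least $1+c\min\{\kappa,\kappa_0\}-o(1)$. This has the required form after decreasing $c$. ∎

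Theorem 6 says that visits cannot be absorbed into the search path. A fixed share of the targets is first seen to the side. Reaching such a target promptly means observing an area of order $r^2$ twice in quick succession.

## IV. Algorithms and Policies

We work in natural units, with $m=o(\Lambda)$. Both policies in this section use the following scheduling algorithm.

### TIMETABLE

The *tiles* are the squares of an $\ell$-grid that meet the environment. There are $J=(1+o(1))A\Lambda/\ell^2$ of them.

A *routine* for a tile issues a *job* at the end of each time slot of length $\delta$. A job is a closed walk from the tile's lower left corner, regarded for now as instantaneous. The slots are grouped into epochs of equal duration, which may depend on the tile and is at most $H$. We require that:

- in every epoch the routine applies the same rule, using only that epoch's arrivals in the tile and fresh randomness;
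- it serves all of those arrivals by the end of the epoch;
- each job has length at most $B(1+n)$, where $n$ is the number of those arrivals.

The parameters $\ell,\delta,H,B$ are fixed along the sequence. For tile $j$, let $L_j$ be the mean job length per unit time and $\bar n_j$ the time-averaged mean number of outstanding targets.

**Proposition 7.** *If $\sum_jL_j\le\Lambda\big(1-6A/(\ell\delta)\big)$, the agents can execute the routines with system time at most $\sum_j\bar n_j/\Lambda+o(1)$.*

*Proof:* Start each routine at an independent uniformly chosen slot of its epoch, simulating any arrivals before time zero. Every job of tile $j$ then has mean length $\delta L_j$.

Walk around a spanning tree of adjacent tiles, using fewer than $2J$ steps of length $\ell$. Give each step weight $2\ell$, to pay for a return trip. Give tile $j$ weight $\delta L_j+\ell$ at its first visit. Each weight is bounded and the total is at most $\delta\sum L_j+5J\ell$. Since $m=o(\Lambda)$, the walk can be cut into $m$ consecutive pieces of weight at most $\Lambda\delta/m$.

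Assign one piece to each agent, with a timetable of period $\delta$ that allows distance $\delta L_j+\ell$ for each job of tile $j$. Align that tile's slots with the scheduled starts of its jobs. An early agent waits. A late agent proceeds in order and, during each job, ignores targets that arrived after its scheduled start. Lateness therefore does not alter the jobs.

Let $X_i$ be the length of an agent's $i$th job, and let $Z_i$ be its lateness on starting that job, measured as a distance. Then
$$Z_{i+1}\le(Z_i+X_i-\mathrm EX_i-\ell)_+,\qquad\text{so}\qquad Z_i\le\max_{k\ge1}(U_k-k\ell)_+,$$
where $U_k$ is the centered sum of the $k$ preceding job lengths.

For independent centered variables, the Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum\xi_i\|_8^2\le C\sum\|\xi_i\|_8^2$. Apply this first to the complete epochs of one tile, given its starting slot. At most two epochs are incomplete, and they contribute $O(1)$. Apply it again across tiles. We obtain $\|U_k\|_8=O(\sqrt k)$, and hence
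$$\mathrm EZ_i^2\le\sum_k\frac{\mathrm EU_k^8}{(k\ell)^6}=O(1).$$

Targets served by job $i$ are delayed by at most $(Z_i+X_i)m/\Lambda$. By Cauchy–Schwarz, the expected added waiting per job is $O(m/\Lambda)$. There are $O(\Lambda)$ jobs per unit time, so the added system time is $O(m/\Lambda)=o(1)$. ∎

### A. The Scheduled Tile Sweep (STS) Policy

This policy runs the SWEEP-SERVICE algorithm of [4] under TIMETABLE. To *sweep* a tile with $\ell\ge\kappa$, follow horizontal lines $2\kappa$ apart with a uniformly random offset. The length is at most $\ell^2/(2\kappa)+C\ell$. A perpendicular round trip from the nearest line to a target has mean length $\kappa$.

Let $a_j$ be the mean intensity in tile $j$, raised to $\varphi_-$ if it is smaller. For a parameter $b>0$, the tile's epoch has duration $\tau_j$, equal to $b/\sqrt{a_j}$ rounded up to a multiple of $\delta$. The last job of the epoch sweeps the tile and serves its targets by perpendicular round trips. The other jobs are empty.

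**Theorem 8.** *Along an admissible sequence with $\kappa\in(0,1)$ fixed, $T_{\rm opt}\le(1+o(1))\,T_{\rm srch}/(1-\kappa)$.*

*Proof:* Averages of $\varphi$ over shrinking grid squares converge to $\varphi$ in $L^1$. Thus $\sum\ell^2a_j=(1+o(1))\Lambda$ and $\sum\ell^2\sqrt{a_j}=(I+o(1))\Lambda$. Since $\bar n_j\le a_j\ell^2\tau_j/2$,
$$\frac{\sum\bar n_j}\Lambda\le\frac{bI+\delta}2+o(1),\qquad \frac{\sum L_j}{\Lambda}\le\frac I{2\kappa b}+\kappa+\frac C{b\ell}+o(1).$$
For $b>I/(2\kappa(1-\kappa))$ and any $\delta>0$, Proposition 7 applies once $\ell$ is large. Let $b$ decrease to this value and let $\delta\to0$. ∎

*Proof of the upper bound in Theorem 2(a):* If $\kappa<1/2$, raise $\lambda$ until $\kappa$ equals a fixed $\kappa'\le1/2$ arbitrarily close to $\lim\kappa$. Then use Theorem 8 and $1/(1-\kappa')\le1+2\kappa'$. If $\kappa\ge1/2$, lower $r$ until $\kappa=1/2$. In terms of the original parameters, this gives
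$$T_{\rm opt}\le(I^2+o(1))\theta=(1+o(1))\,4\kappa T_{\rm srch}\qquad(\kappa\ge1/2). \tag{3}$$
Both cases give the stated bound. ∎

The same argument shows that $T_{\rm full}\le(I^2+o(1))\theta$ whenever $m(V/\lambda)^2\to0$.

### B. The Scout and Emulate (SE) Policy

We now separate the choice of which targets to serve from the timing of travel. A *plan* $\sigma$, with slot $\delta$ and horizon $t$, sees arrivals as they occur and may randomize. At each time $k\delta\le t$ it removes a set $S_k$ of outstanding targets. Its *wait* and *load* are
$$T(\sigma)=\frac1{\Lambda t}\mathrm E\int_0^tn,\qquad L(\sigma)=\frac1{\Lambda t}\mathrm E\sum_k\operatorname{ETSP}(S_k).$$
Along a sequence of plans, $\delta$ is fixed and $t\to\infty$.

A policy $\pi$ defines a plan $\sigma_{\pi,\delta}$, which removes at the end of each slot the targets that $\pi$ serves in it. The $m$ paths traveled in slot $k$ are contained in one closed walk $W_k$ of length at most $\Lambda\delta+C\sqrt{m\Lambda}$. To see this, add a shortest tour through their $2m$ endpoints and double its alternate edges. Choosing the horizons large enough, we get
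$$T(\sigma_{\pi,\delta})\le T_\pi+\delta+o(1),\qquad L(\sigma_{\pi,\delta})\le\frac{\mathrm E\sum_k|W_k|}{\Lambda t}\le1+o(1). \tag{4}$$

The SE policy turns a plan back into a policy. In each epoch, of duration $H$, each tile does the following.

- Choose one of the $\lfloor t/H\rfloor$ windows $(iH,(i+1)H]$ uniformly at random.
- Run a private simulation of the whole plan. Use the epoch's real arrivals, shifted in time, as the arrivals in this tile during that window. Generate all other arrivals artificially.
- In each job, first sweep the tile to learn its real arrivals. Then follow a shortest tour through the real targets that the simulation removes in this slot.
- In the last job, also tour all remaining real targets of the epoch.

With full information the sweeps are omitted.

**Proposition 9.** *Suppose that $T(\sigma)$ is bounded and $L(\sigma)\le1-y+o(1)$ for a fixed $y>0$. Then $T_{\rm full}\le T(\sigma)+o(1)$. If $\kappa$ is fixed and $A/(\kappa\delta)\le y$, the same bound holds for $T_{\rm opt}$.*

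*Proof:* Each simulation has the law of the plan. Every real outstanding target of a tile is outstanding in its simulation. Averaging over windows and summing over tiles gives $\sum\bar n_j\le(1+o(1))\Lambda T(\sigma)$.

Apply Lemma 1(i) to a shortest tour of each $S_k$ to bound the tours made in the tiles. The final tour of an epoch has mean length at most $C\ell(1+\ell\sqrt H)$. Therefore
$$\frac{\sum L_j}\Lambda\le L(\sigma)+\frac A{2\kappa\delta}+\frac C{\ell\delta}+\frac C{\sqrt H}+o(1),$$
where the second term is absent with full information. Choose $H$ and $\ell$ large and apply Proposition 7. ∎

Next we show that load and wait can be exchanged at bounded rates in both directions. The linear dependence on $y$ is needed in Sec. V.

**Proposition 10.** *Suppose that $T(\sigma)\le I^2+2$, and fix $0<y\le1/8$.*

*(i) If $L(\sigma)\le1-y+o(1)$, then $T_{\rm full}\le(1-y/2)T(\sigma)+o(1)$.*

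*(ii) If $L(\sigma)\le1+y+o(1)$, then $T_{\rm full}\le T(\sigma)+Cy+o(1)$. If $\kappa$ is fixed and $A/(\kappa\delta)\le y$, the same bound holds for $T_{\rm opt}$.*

*Proof:* (i) Put $s=1-y/2$. Raise the arrival rate to $\Lambda/s$ with fictitious targets, and run $\sigma$ with its clock sped up by the factor $1/s$. For the real targets, this plan has wait $sT(\sigma)$ and load at most $L(\sigma)/s\le s+o(1)$. Apply Proposition 9.

(ii) Put $x=4y$. Independently label each arrival *deferred* with probability $x$ and *regular* otherwise. Run $\sigma$ on the regular arrivals, with its clock at rate $1-x$. The mean number of outstanding regular targets is $\Lambda T(\sigma)$, and their load is $(1-x)L(\sigma)$.

Divide the plane into square cells of side $1/8$. Whenever a regular target is removed from a cell, also remove all deferred targets in that cell. Each adds less than $1/2$ to the tour, so the new load is at most
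$$(1-x)(1+y)+x/2+o(1)\le1-y+o(1).$$

Fix a time $u$ and a cell whose regular arrival rate is $a$. Let $G$ be the time since the last removal in the cell, or $G=u$ if there has been none. As $G$ is independent of the deferred arrivals, the cell holds on average $\frac x{1-x}\,a\,\mathrm EG$ deferred targets.

Let $N(g)$ count the regular arrivals in the cell during $(u-g,u]$. The $N(G)$ most recent ones are all outstanding, and
$$aG\le2N(G)+\sup_{0\le g\le u}\big(ag-2N(g)\big).$$
The process $\exp(ag/2-N(g))$ is a supermartingale in $g$, because $\frac12+e^{-1}<1$. So the supremum exceeds $z$ with probability at most $e^{-z/2}$, and its mean is at most $2$.

The mean number of deferred targets in the cell is thus at most $4x(1+\mathrm E\,n_{\rm reg})$, where $n_{\rm reg}$ counts its outstanding regular targets. Summing over the at most $C\Lambda$ cells, the new wait is at most $T(\sigma)+Cy$. The new slot is longer than $\delta$, so Proposition 9 gives both claims. ∎

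*Proof of the upper bound in Theorem 2(b):* First fix $\kappa\ge\max\{1,64A^2\}$. Take full-information policies with $T_\pi\le T_{\rm full}+o(1)$, and put $\delta=\kappa^{-1/2}$ and $y=A\kappa^{-1/2}$. By (4) and Proposition 10(ii),
$$T_{\rm opt}\le T_{\rm full}+C\kappa^{-1/2}+o(1).$$
Divide by $T_{\rm full}\ge c_0$.

If $\kappa$ varies and its limit exceeds $\max\{1,64A^2\}$, lower $r$ to obtain a fixed $\kappa'<\lim\kappa$, and then let $\kappa'$ increase to that limit. For the remaining bounded values $\kappa\ge1$, use (3) and Proposition 4 and enlarge $C$. ∎

Thus a sensor that is large compared with $V/\lambda$, the travel available per target, is nearly as good as full information. The sensor may still be arbitrarily small compared with the environment.

## V. The Strict Cost of Limited Sensing

We now show that a fully informed team can improve on every limited-sensing policy. There are two cases. A policy that searches a whole neighborhood whenever it enters it wastes travel in regions that happen to be empty. A policy that often leaves part of the neighborhood unsearched overlooks occasional dense clusters. Rare local configurations are used in a related way by Frieze and Pegden [15] to separate the constants of static Euclidean problems.

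**Theorem 11.** *For each $\kappa\ge1$ there is $g>0$, depending only on $\kappa,\mathcal Q,\varphi$, such that $T_{\rm full}\le T_{\rm opt}-(g-o(1))\theta$ along every admissible sequence with this value of $\kappa$.*

*Proof:* Use natural units and take limited-sensing policies with $T_\pi\le T_{\rm opt}+o(1)$. Then $c_0\le T_\pi\le I^2+o(1)$. Choose horizons $t\to\infty$ with $\mathrm E\int_0^tn\le\Lambda t(T_\pi+o(1))$.

*Step 1: grids.* Divide space into *pixels* of side $\kappa$, *blocks* of $500\times500$ pixels, and *districts* of $D\times D$ blocks. A district has area $a=(500D\kappa)^2$. We use only the districts inside the environment, whose total area is $(1-o(1))A\Lambda$.

Divide time into slots of length $\delta$, *rounds* of integer duration $h\ge4$, and *eras* of $N$ rounds, where $1/\delta$ is an integer. We use only complete eras in $[0,t]$. In Steps 1–3, probabilities include a uniform choice of district, and of era or round.

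We have $\mathrm E\,n(k\delta)\le\mathrm E\,n(u)+\Lambda\delta$ for every $u$ in slot $k$. By averaging, we can start the first era at a multiple of $\delta$ in $[0,Nh)$ so that the following holds eventually. The mean number of outstanding targets per unit area is at most $K_1=(I^2+2)/A$, both at a uniformly chosen time and at the start of an era.

A pixel is *touched* when an agent is within distance $\kappa$ of it. Given a district and a round, let $k$ be the first slot of the round, other than its first and last, in which a pixel of the district is touched. If there is none, the round is *idle*. Otherwise, a pixel is *missed* if it is untouched from the start of the round to the end of slot $k+1$. The round is *leaky* if some pixel is missed.

In a round that is neither idle nor leaky, every pixel of the district is touched in one of three slots: the first, slot $k$, or slot $k+1$.

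*Step 2: constants.* Choose $N\ge20K_1(500\kappa)^2$. Call a block *light* if it holds fewer than $N$ targets at the start of the era. Two applications of Markov's inequality show that, with probability at least $9/10$, at least half of a district's blocks are light.

In an idle round, no target in the district is served between times $1$ and $h-1$ of the round. The number of arrivals during $(1,h/2]$ is Poisson with mean at least $\varphi_-ah/4$. By Chebyshev's inequality, it is at least half its mean except with probability at most $16/(\varphi_-h)$. In that case an idle round accumulates waiting time at least $\varphi_-ah^2/32$. The mean accumulation per round is at most $K_1ah$, so
$$\Pr(\text{idle})\le\frac{16+32K_1}{\varphi_-h}.$$
Choose $h$ to make this at most $1/(10N)$. The choice does not depend on $D$ or $\delta$.

Independently of the past and of other blocks, a block receives no arrival during an era with probability at least $p_0=\exp(-\varphi_+(500\kappa)^2Nh)$. Choose $D$ with $(1-p_0)^{D^2/2}\le1/10$. Finally put
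$$y=\min\Big\{\frac18,\frac A{2aNh}\Big\}$$
and choose $\delta\le c_0y/4$. We split the sequence according to the next two steps.

*Step 3: suppose $\Pr(\text{leaky})\le1/(10N)$.* With probability at least $6/10$, an era has no idle or leaky round and the district has a light block that receives no arrival. Fewer than $N$ targets of that block are served during the era, so in some round none is served.

In one slot of that round, at least a third of the block's central $496^2$ pixels are touched. Let $W$ be the closed walk of (4) for that slot. For each of these pixels, $W$ meets the surrounding $3\times3$ square of pixels. It cannot stay inside the surrounding $5\times5$ square, since it comes within $\kappa$ of too many pixels. So it has length at least $\kappa$ in the interior of that square.

These interiors lie in the block and overlap at most $25$ times. Hence $W$ has length at least $496^2\kappa/75>3280\kappa$ inside a block in which no target is served. By Lemma 1(ii), excising the block costs at most $3000\kappa$, and so saves at least $1$.

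Blocks in different districts have disjoint interiors, so the savings add. There are $(1-o(1))A\Lambda t/(aNh)$ pairs of a district and an era. Therefore $L(\sigma_{\pi,\delta})\le1-y+o(1)$. Proposition 10(i) gives
$$T_{\rm full}\le(1-y/2)(T_\pi+\delta)+o(1)\le T_\pi-c_0y/4+o(1).$$

*Step 4: suppose $\Pr(\text{leaky})>1/(10N)$.* Mark arrivals independently so that the marked ones have constant intensity $\varphi_-$. A pixel has a *cluster* in a round if exactly $n_0$ marked targets arrive in it during the first slot. This has the same probability $p=e^{-z}z^{n_0}/n_0!$ for all pixels and rounds, where $z=\varphi_-\kappa^2\delta$.

Whether a pixel is missed is decided by the trajectories up to its first touch in the round, or up to the end of the round if there is none. Those trajectories do not depend on the round's arrivals in that pixel. So being missed is independent of having a cluster.

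Let $\delta'$ divide $\delta$, and modify the plan $\sigma_{\pi,\delta'}$ as follows. In each non-idle round of a district, take the first $\delta'$-slot within slot $k$ in which the district is touched. At its end, also remove whatever remains of that round's clusters in the district. Continue to simulate $\pi$ as if they had not been removed. The new plan $\sigma'$ uses no future information and delays no removal.

The closed walk of that $\delta'$-slot passes within $\kappa$ of the district. Each cluster therefore adds at most $C(\sqrt a+\kappa\sqrt{n_0})$ to its length. On the other hand, each cluster in a missed pixel saves total waiting time at least $n_0\delta$. Counting pixels and rounds gives
$$L(\sigma')\le1+C_1p\sqrt{n_0}+o(1),\qquad T(\sigma')\le T_\pi+\delta'-c_1pn_0+o(1),$$
where $c_1=A\delta/(10Nah)$, and $C_1$ does not depend on $n_0$ or $\delta'$.

For large $n_0$ we have $C_1p\sqrt{n_0}\le1/8$. Proposition 10(ii) then gives
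$$T_{\rm full}\le T_\pi+\delta'-p\,(c_1n_0-CC_1\sqrt{n_0})+o(1).$$
Fix $n_0$ so large that also $CC_1\sqrt{n_0}\le c_1n_0/2$, and then fix $\delta'\le c_1pn_0/4$. The theorem follows with $g=\min\{c_0y,\,c_1pn_0\}/4$. ∎

*Proof of the lower bound in Theorem 2(b):* If $1/8\le\kappa\le K$, raise $r$ until $\kappa=\max\{K,1\}$. Theorem 11 and $T_{\rm full}\le(I^2+o(1))\theta$ give a ratio of at least $1+g/I^2-o(1)$.

If $\kappa\le\kappa'$ for a fixed $\kappa'\le1/8$, raise $\lambda$ until $\kappa=\kappa'$. The same bound on $T_{\rm full}$ gives $T_{\rm full}\le(4\kappa'+o(1))T_{\rm srch}$. By part (a), the ratio is at least $1/(4\kappa')-o(1)\ge2-o(1)$. ∎

## VI. The Crossover for Uniform Density

Let $\varphi$ be uniform and $m$ fixed. Choose units in which the sensing radius and the arrival intensity are both $1$. The environment is then a dilate $R$ of $\mathcal Q$ with area $|R|\to\infty$. The total speed is $s|R|$ with $s=1/\kappa$, and $T_{\rm srch}=1/(4s)$.

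Write $T(R,s)$ for the optimal system time, and define
$$f(s)=\inf_{\mathcal Q}\ \liminf_{|R|\to\infty}T(R,s).$$
This function is nonincreasing, and it is finite by Theorem 2(a). We use a subadditivity argument in the tradition of [11].

**Proposition 12.** *For every shape $\mathcal Q$ and all positive $s,s_1,s_2$ with $s>(s_1+s_2)/2$,*
$$\limsup_{|R|\to\infty}T(R,s)\le\tfrac12\big(f(s_1)+f(s_2)\big).$$

*Proof:* We first record a covering fact. Given $\varepsilon>0$ and an unbounded family of dilates of a convex body, some finite subfamily covers every sufficiently large square by translates whose total area is at most $1+\varepsilon$ times that of the square.

Indeed, let $\vartheta<\infty$ be the infimum of the factors achievable in place of $1+\varepsilon$. Fix a square that is covered with a factor close to $\vartheta$. Pack translates of a much larger member in a grid, occupying a fraction $\alpha>0$ that depends only on the shape. Cover the rest with copies of the fixed square. As the member grows, this gives $\vartheta\le\alpha+(1-\alpha)\vartheta$, and so $\vartheta\le1$.

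Fix small $\varepsilon,\delta>0$. For $i=1,2$, choose a shape and an unbounded family of its dilates $P$ with $T(P,s_i)<f(s_i)+\varepsilon$. Keep only members of area at least $a_0$, where $a_0$ will be large.

Cover $R$ by a grid of fixed large squares. Use the first family on half of the squares and the second family on the others, discarding copies that miss $R$. For large $R$, the copies of each type have total area at most $(1+2\varepsilon)|R|/2$. Assign each point of $R$ to one copy containing it, and fill the rest of each copy with fictitious arrivals. Give each copy of type $i$ an $m$-agent policy with total speed $s_i|P|$ and system time below $f(s_i)+\varepsilon$.

Once every $\delta$ time units, the whole team visits the copies on a fixed timetable. At each copy the agents return to the positions where they left it. They then replay, at their own speed, the $\delta$ time units of its policy that precede the scheduled visit. By Lemma 3, they can ignore targets that have not yet arrived on the replayed clock, so the replay is exact.

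A replay takes time $\delta s_i|P|/(s|R|)$. All replays together take at most
$$\delta(1+2\varepsilon)\frac{s_1+s_2}{2s},$$
which is less than $\delta$ for small $\varepsilon$.

There are at most $2|R|/a_0$ copies. A shortest tour through one point of each has length $O(|R|/\sqrt{a_0})$, and the sum of their diameters has the same bound. The constants depend only on the shapes. Transfers thus take time $O(m/(s\sqrt{a_0}))$, which fits in the remainder of the period when $a_0$ is large.

Each target is served at most $2\delta$ later than under the policy of its copy. Summing the numbers of outstanding targets and dividing by $|R|$ gives
$$T(R,s)\le(1+2\varepsilon)\Big(\tfrac12\big(f(s_1)+f(s_2)\big)+\varepsilon+2\delta\Big).$$
Let $\varepsilon,\delta\to0$. ∎

*Proof of Theorem 2(c):* Apply Proposition 12 with $s=s_0-\varepsilon$, $s_1=s_0-4\varepsilon$ and $s_2=s_0+\varepsilon$. Letting $\varepsilon\to0$ gives $f(s_0-)\le f(s_0+)$. Since $f$ is nonincreasing, it is continuous.

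Taking instead $s_1=s_2\uparrow s$ shows that $T(R,s)\to f(s)$ for every shape. Monotonicity and continuity extend this to convergent sequences of $s$. Put $w_m(\kappa)=4f(1/\kappa)/\kappa$ for $\kappa>0$, and $w_m(0)=1$. Part (a) gives the case $\kappa_*=0$ and continuity at zero. Monotonicity in $\lambda$ shows that $w_m$ is nondecreasing. ∎

## VII. Conclusions

We have determined, along admissible sequences and for densities bounded above and below, exactly when the DTRP with limited sensing reduces to pure search and when it reduces to fully informed routing. Table I collects the results.

**Table I. Optimal system time along admissible sequences, with $\kappa=\lambda r/(mv)$.**

| Regime | $T_{\rm opt}/T_{\rm srch}$ | $T_{\rm opt}/T_{\rm full}$ |
|---|---|---|
| $\kappa\to0$ | tends to $1$ | tends to $\infty$ |
| $\kappa\to\kappa_*\in(0,\infty)$ | asymptotically in $[1+c\kappa_*,\,1+4\kappa_*]$ | bounded, and bounded away from $1$ |
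| $\kappa\to\infty$ | of order $\kappa$ | tends to $1$ |

Both transitions occur when the sensing radius is comparable to $mv/\lambda$, the distance the team can travel per target. At that scale neither reduction is exact.

Several questions remain. The constant $\gamma(K)$ produced by our proof is very small, and we do not know whether the rate $\kappa^{-1/2}$ is sharp. We have not computed $w_m$, decided whether it depends on $m$, or proved that the crossover limit exists for nonuniform densities. We have also not treated the class of spatially unbiased policies.
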